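# Limits of Polytopic and Loss-Penalized Approximations of Dispatchable Regions in Three-Phase Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Chen and Zhao approximate the dispatchable region of a three-phase radial network from outside by a polytope, and from inside by a loss-penalized semidefinite program (SDP). We show that mutual coupling between phases, however weak, limits both approximations in the worst case. First, take any symmetric, non-diagonal line admittance with positive definite real part. We place it in a 12-bus network for which every polytope that contains the dispatchable region and lies within distance $\epsilon$ of the SDP-relaxed region needs $\Omega(\epsilon^{-1/4})$ inequalities, even with auxiliary variables. The bound loses only a logarithmic factor if second-order cones are allowed. Without coupling, $O(\log(1/\epsilon))$ inequalities suffice. Second, for transposed lines with negative mutual conductance, the largest slack weight that keeps the penalized SDP exact for all operating limits has worst-case order $N^{-2}$ on $N$ buses. Larger weights can certify infeasible points. Without coupling, a weight independent of $N$ suffices. Both constructions use buses with fixed voltage magnitudes.

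## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbf y_{jk},\ \mathbf g_{jk}$ | Admittance matrix of a line and its real part |
| $V_j,\ v_j,\ s_j$ | Voltages, squared magnitudes and net injections at bus $j$ |
| $S_{jk}$ | Power sent from bus $j$ into line $(j,k)$ |
| $\mathbf u$ | Renewable active power generation |
| $L,\ \mathrm{viol}$ | Total active loss and total violation of limits |
| $\mathcal U,\ \mathcal U'$ | Dispatchable region and its SDP relaxation |
| $\mathcal U'_\epsilon$ | Relaxed region with total violation at most $\epsilon$ |
| $\mathrm{PE}(\mathbf u),\ \beta,\ \tilde{\mathcal U}$ | Penalized SDP, its slack weight, and the region it certifies |

## I. Introduction

The dispatchable region of a distribution network is the set of renewable outputs for which the power flow equations have a solution within the operating limits. It is non-convex in general, so operators work with approximations. Fang, Chen and Zhao [1] carried the single-phase method of [2] over to unbalanced three-phase networks. They enclose the SDP-relaxed region in a polytope, and they certify individual points by an SDP that minimizes power loss plus $\beta$ times the violation of limits. They name a faster polytopic method and a more accurate inner approximation as future work. We ask how much room there is for either.

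For the *outer approximation*, single-phase networks set a high standard. Their relaxation is a second-order cone program, which the construction of Ben-Tal and Nemirovski [3] approximates to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ linear inequalities per line. Polyhedral approximation of these cones is applied to dispatchable regions in [4].

The closest negative result is Fawzi's theorem that the $3\times3$ semidefinite cone has no exact second-order cone representation [5]. The approximation lower bounds in [6], [7] grow with the order of the matrices. None of these settles the three-phase case. Its matrices have order at most six [8], and a dispatchable region retains only a few active powers from each of them.

For the *inner approximation*, the issue is the weight $\beta$. The exactness argument in [1] uses invertibility of the dual blocks on the lines, following [9], [10]. It is observed in [1] that the admissible weight depends on the network, and $\beta=0.2$ is suggested, but no threshold is derived. Known examples of inexact relaxations on radial networks, such as [11], concern single-phase networks and other objectives.

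This paper makes two contributions.

1. *Polynomial size of outer approximations.* Every coupled line can be placed in a fixed network whose approximations need a power of $1/\epsilon$ linear or second-order cone constraints (Theorem 1). Uncoupled lines are therefore exactly those for which logarithmic size can always be achieved. The main device is a subnetwork that expresses a complex power flow through renewable active powers.
2. *Sharp order of the slack weight.* A weight of order $N^{-2}$ is always exact (Proposition 3). On a path of transposed lines with negative mutual conductance, fed through two resistive lines, a larger constant multiple of $N^{-2}$ already certifies an infeasible point for suitable limits (Theorem 2).

Section II sets up the model. Sections III and IV treat the outer and inner approximations, and Section V concludes.

## II. Dispatchable Region and Its Approximations

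### A. Power Network Model

We use the model of [1]. The network is a tree on buses $0,\dots,N$, with root voltage $V_0=V_{\rm ref}=(1,e^{2\pi i/3},e^{-2\pi i/3})$.

Throughout, every line admittance $\mathbf y_{jk}\in\mathbb C^{3\times3}$ is symmetric and $\mathbf g_{jk}=\operatorname{Re}\mathbf y_{jk}$ is positive definite. This holds under [1, Assumption 1] when the self conductances are positive. A line is *uncoupled* if its admittance is diagonal, and *coupled* otherwise.

With $\circ$ denoting the entrywise product,
$$S_{jk}=V_j\circ\overline{\mathbf y_{jk}(V_j-V_k)},\qquad s_j=\sum_{k\sim j}S_{jk},\qquad v_j=V_j\circ\overline{V_j}.$$
A line with admittance $\mathbf y$ and voltage difference $x$ has per-phase complex losses
$$\ell(x)=x\circ\overline{\mathbf yx}=S_{jk}+S_{kj},$$
whose real parts sum to $x^{\sf H}\mathbf gx$. The total active loss $L$ equals the sum of all active injections, including those at the root.

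At every non-root bus $j$ and phase $\phi$, the *limits* confine $\operatorname{Re}s_j^\phi-u_j^\phi$, $\operatorname{Im}s_j^\phi$ and $v_j^\phi$ to compact intervals, which may be single points. Here $u_j^\phi=0$ at buses without renewables. The region $\mathcal U$ consists of all $\mathbf u\ge0$ for which some voltage vector meets the limits.

### B. Relaxation, Lifts and Penalty

The relaxation replaces $VV^{\sf H}$ by a matrix in
$$\mathcal W=\{W\succeq0:\ [W]_{00}=V_{\rm ref}V_{\rm ref}^{\sf H}\},$$
and each quantity $V^{\sf H}AV$ by $\operatorname{tr}(AW)$. Linear identities among such quantities, nonnegativity of squares and the Cauchy–Schwarz inequality all carry over to $W$.

By [1, Lemma 2], every $W\in\mathcal W$ has the form
$$W=VV^{\sf H}+\sum_r\nu_r\nu_r^{\sf H},\tag{1}$$
where $V_0=V_{\rm ref}$ and each $\nu_r$ vanishes at the root. Equivalently, $W=RXR^{\sf H}$, where $R=\operatorname{diag}(V_{\rm ref},I)$ and the *reduced matrix* $X\succeq0$ has order $3N+1$ and $X_{00}=1$.

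Let $\mathrm{viol}(W,\mathbf u)$ be the sum of the distances of the limited quantities from their intervals. This is the least total slack in the notation of [1]. Define
$$\mathrm{fp}'(\mathbf u)=\min_{W\in\mathcal W}\mathrm{viol}(W,\mathbf u),\qquad \mathcal U'_\epsilon=\{\mathbf u\ge0:\mathrm{fp}'(\mathbf u)\le\epsilon\},\qquad\mathcal U'=\mathcal U'_0 .$$

**Definition 1.** A convex set $\mathcal P\supseteq\mathcal U$ is an *$\epsilon$-approximation in slack* if $\mathcal P\subseteq\mathcal U'_\epsilon$. It is an *$\epsilon$-approximation in distance* if all its points lie within Euclidean distance $\epsilon$ of $\mathcal U'$.

Since $\mathrm{fp}'$ is convex, Algorithm 1 of [1] returns an $\epsilon$-approximation in slack when it stops by its tolerance test.

**Definition 2.** A *linear lift of size $r$* expresses $\mathcal P$ as an affine image of the solution set of $r$ linear inequalities and any number of linear equations. In a *conic lift*, each of the $r$ constraints may instead be a three-dimensional second-order cone, that is, a real $2\times2$ semidefinite constraint.

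A second-order cone of dimension $n$ splits into at most $n$ three-dimensional ones [3].

Finally, the penalized problem of [1], with $\beta>0$, is
$$\mathrm{PE}(\mathbf u):\quad\min_{W\in\mathcal W}\ L(W)+\beta\,\mathrm{viol}(W,\mathbf u).$$
The set $\tilde{\mathcal U}$ consists of the $\mathbf u\ge0$ whose optimal solutions have zero violation. Our results hold whether this is required of one optimal solution or of all.

## III. Size of Polytopic Approximations

### A. Upper Bounds

The following benchmark combines the chordal decomposition of [8] with standard polyhedral approximations.

**Proposition 1.** *For $0<\epsilon\le1/2$, every network has an $\epsilon$-approximation in slack with a linear lift of size $O(N(N/\epsilon)^5)$. If all lines are uncoupled, size $O(N\log(N/\epsilon))$ suffices. The constants depend only on upper bounds for the line admittances and voltage limits.*

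*Proof.* The limits involve only entries of $X$ on a chordal graph with cliques of size at most six. If all lines are uncoupled, this graph is a tree. A partial matrix on a chordal graph has a positive semidefinite completion if and only if its clique blocks are positive semidefinite [12].

Replace the semidefinite cone of each block $B$ by a larger polyhedral cone on which $B+\eta\operatorname{tr}(B)I\succeq0$. For order two this takes size $O(\log(1/\eta))$ [3].

For order at most six, choose $O(\eta^{-5})$ unit vectors $a$ such that every unit vector $e$ has $|a^{\sf H}e|^2\ge1-\eta/2$ for one of them. Impose $a^{\sf H}Ba\ge0$ for each. If the least eigenvalue of $B$ is $-\mu<0$, these constraints give $\mu(1-\eta/2)\le(\eta/2)(\operatorname{tr}B+5\mu)$. Hence $\mu\le\eta\operatorname{tr}B$ for small $\eta$.

The resulting polytope contains $\mathcal U'$. At any of its points, the voltage limits bound the traces of the blocks. So for some $\eta'=O(\eta)$, the partial matrix $(X+\eta'I)/(1+\eta')$ has a positive semidefinite completion. Its violation is $O(N\eta)$. Take $\eta$ to be a small multiple of $\epsilon/N$. ∎

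For a fixed network with $\mathcal U'\neq\emptyset$, the Łojasiewicz inequality [13, Corollary 2.6.7] bounds the distance to $\mathcal U'$ on the compact set $\mathcal U'_1$ by a constant times a positive power of $\mathrm{fp}'$. Each such uncoupled network therefore also has approximations in distance of size $O(\log(1/\epsilon))$.

### B. Preliminaries

The first lemma collects known facts about lifts [3], [14]–[16].

**Lemma 1.** *Let $\mathcal P$ have a lift of size $r$. Take finitely many points $\mathbf u_p\in\mathcal P$ and affine functions $F_q$ that are nonnegative on $\mathcal P$, with $F_q(\mathbf u_p)\le K$.*

1. *If the lift is linear, the matrix $[F_q(\mathbf u_p)]$ is a sum of at most $r+1$ nonnegative rank-one matrices.*
2. *If the lift is conic and $0<\eta\le1/2$, this matrix is entrywise within $4K\eta$ of a sum of $O\big((r+1)\log\frac{r+1}{\eta}\big)$ such matrices.*

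*Proof.* Restrict each cone to its smallest face containing all feasible values, so that Slater's condition holds. Duality writes $F_q$ on the lift as a nonnegative constant plus one nonnegative pairing for each constraint [14], [15]. This proves the first statement.

In the conic case we obtain $r+1$ summands $[\operatorname{tr}(A_pB_q)]$ with positive semidefinite $2\times2$ factors. Each summand has entries in $[0,K]$. By [16, Theorem 6], such a matrix has a factorization of the same order whose factors have operator norm at most $\sqrt{2K}$. Write
$$\operatorname{tr}(A_pB_q)=\tfrac12\operatorname{tr}A_p\operatorname{tr}B_q\,(1+a_p\cdot b_q),$$
with $a_p,b_q$ in the unit disc. The prefactor is at most $4K$.

By [3], some polygon between the unit disc and its dilation by $1+\eta'$ has a linear lift of size $O(\log(1/\eta'))$. Apply the first statement to this polygon and the matrix $[1+\eta'+a_p\cdot b_q]$, with $\eta'=\eta/(r+1)$. ∎

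Next consider the squared vertical distance from a point $(t,\xi)$ to the line with slope $\lambda$ and intercept $w$:
$$M=(\xi-w-\lambda t)^2,\qquad(t,\xi)\in\mathcal X=[0,1]^2,\quad(\lambda,w)\in\mathcal Y=[0,1]\times[-2,1].$$
We test each rank-one term against a signed measure, as in the hyperplane separation bound used in [17]. The test compares two incidence counts by orthogonality, an idea familiar from the high–low method [18].

**Lemma 2.** *Let $f_1,\dots,f_r$ on $\mathcal X$ and $g_1,\dots,g_r$ on $\mathcal Y$ be nonnegative measurable functions with finitely many values. If $|\sum_nf_ng_n-M|\le\eta$ on $\mathcal X\times\mathcal Y$, where $0<\eta\le1/4$, then $r\ge\eta^{-1/4}/200$.*

*Proof.* Extend all functions by zero, put $\delta=2\sqrt\eta$, and define
$$\Delta(f,g)=\int_0^1\!\!\int_{\mathcal X}f(t,\xi)\big[g(\lambda,\xi-\lambda t-\delta)-g(\lambda,\xi-\lambda t)\big]\,dt\,d\xi\,d\lambda .$$
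On the two kinds of pairs in this integral, $M$ equals $4\eta$ and $0$. Therefore
$$\sum_n\Delta(f_n,g_n)\ge2\eta,\tag{2}$$
and $f_ng_n\le5\eta$ on all these pairs.

Let $\mathcal Rf(\lambda,w)=\int f(t,w+\lambda t)\,dt$. Then $\Delta(f,g)$ is the inner product of $g$ with $\mathcal Rf(\lambda,w+\delta)-\mathcal Rf(\lambda,w)$. The Fourier transform of $\mathcal Rf$ in $w$ is $\hat f(-\lambda\omega,\omega)$. Since $|e^{i\omega\delta}-1|^2\le2\delta|\omega|$, Plancherel's theorem bounds the squared norm of this difference by
$$\frac{\delta}{\pi}\int_{\mathbb R}\int_0^1|\omega|\,|\hat f(-\lambda\omega,\omega)|^2\,d\lambda\,d\omega\le\frac\delta\pi\|\hat f\|_2^2=4\pi\delta\|f\|_2^2 .$$
Thus $|\Delta(f,g)|\le\sqrt{4\pi\delta}\,\|f\|_2\|g\|_2$.

Split $f_n$ over the disjoint sets $A_j=\{2^{j-1}<f_n\le2^j\}$, and split $g_n$ over the analogous sets $B_k$. The pair $(j,k)$ contributes nothing unless $2^{j+k}<20\eta$. For each integer $m$, Cauchy–Schwarz gives $\sum_j\sqrt{|A_j||B_{m-j}|}\le\sqrt3$. Hence
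$$\Delta(f_n,g_n)\le\sqrt{12\pi\delta}\sum_{2^m<20\eta}2^m\le40\eta\sqrt{12\pi\delta}.$$
With (2), this gives $r\ge\eta^{-1/4}/(20\sqrt{24\pi})$. ∎

The function $M$ is present in the losses of every coupled line. Write $\langle D,S\rangle=\operatorname{Re}\sum_\phi\overline{D^\phi}S^\phi$.

**Lemma 3.** *Let $\mathbf y$ be coupled. There are a real-linear map $x:\mathbb R^2\to\mathbb C^3$ and a continuous map $D:\mathbb R\to\mathbb C^3$ such that the forms $H_\lambda=\langle D(\lambda),\ell(\cdot)\rangle$ satisfy:*

1. *$H_\lambda\ge0$ on $\mathbb C^3$;*
2. *$H_\lambda(x(t,\xi))=(\xi-\lambda t)^2$;*
3. *$\operatorname{Re}D^\phi(0)+\operatorname{Im}D^\phi(0)>0$ for every phase $\phi$.*

*Proof.* Suppose that row $a$ of $\mathbf y$ has a nonzero off-diagonal entry. Then the functionals $\alpha=x^a$ and $\alpha'=(\mathbf yx)^a$ are linearly independent. Minimizing $x^{\sf H}\mathbf gx$ for given $(\alpha,\alpha')$ yields
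$$x^{\sf H}\mathbf gx\ge c_1|\alpha|^2+c_2|\alpha'|^2+2\operatorname{Re}(\bar c_3\alpha\bar\alpha'),$$
with $c_1,c_2>0$ and $|c_3|<\sqrt{c_1c_2}$. Equality holds on a complex plane on which $(\alpha,\alpha')$ are coordinates.

Set
$$d(\lambda)=2\sqrt{c_1c_2}\,e^{i\pi/4}\frac{1+i\lambda}{1-i\lambda}-2c_3,\qquad D(\lambda)=(1+\lambda^2)\big(1+d(\lambda),\,1,\,1\big),$$
and put $A=\sqrt{c_1}\,\alpha$ and $B=\sqrt{c_2}\,e^{i\pi/4}\alpha'$. Since $\ell^a(x)=\alpha\bar\alpha'$,
$$H_\lambda(x)\ge(1+\lambda^2)\Big|A+\frac{1+i\lambda}{1-i\lambda}B\Big|^2=|(A+B)-i\lambda(A-B)|^2,$$
with equality on that plane. Let $x(t,\xi)$ be the point of the plane with $A+B=\xi$ and $i(A-B)=t$. This proves the first two statements.

The third follows from $\operatorname{Re}d(0)+\operatorname{Im}d(0)\ge2\sqrt2(\sqrt{c_1c_2}-|c_3|)>0$. ∎

### C. A Twelve-Bus Network

Lemma 3 uses complex powers, whereas $\mathbf u$ records only active powers. The following network bridges the two. Fix
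$$y_0=1-i,\quad\tau=10^{-3},\quad\gamma=\sqrt{\frac2{\tau+\tau^2}},\quad\kappa=1-\frac{\gamma\tau\bar y_0}2,\quad q_0=\frac1{(1+\tau)|\kappa|^2}.$$

Start with the path $0$–$1$–$2$–$3$. Its first two lines have admittance $y_0I$, and line $(2,3)$ has the given coupled admittance $\mathbf y$.

To each $j\in\{2,3\}$ attach a *meter* with four new buses $m,k,j',k'$. Lines $(j,m)$ and $(m,k)$ have admittance $y_0I$. Lines $(j,j')$ and $(k,k')$ have admittance $(y_0/\tau)I$. The limits are the same on all phases.

| Buses | Voltage magnitude | Active injection | Reactive injection |
|---|---|---|---|
| $1$ | $1$ | $0$ | $0$ |
| $2$ | $1$ | $u-100$ | $q_0$ |
| $3$ and both $k$ | $[0.95,1.05]$ | $u-100$ | $q_0$ |
| both $m$ | $1$ | $u-100$ | $0$ |
| all $j',k'$ | $[0.95,1.05]$ | $u-100$ | $0$ |

Here $u$ is the renewable output of the bus and phase in question. Let $S_2=S_{21}+S_{23}$ and $S_3=S_{32}$ be the powers that buses 2 and 3 send into the path.

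**Lemma 4.** *There are affine maps $T_2,T_3$ from renewable outputs to $\mathbb C^3$ with the following properties.*

1. *For every $W\in\mathcal W$ and $\mathbf u$, there are vectors $\sigma^{(j)}\in\mathbb R^3_{\ge0}$ with*
$$T_j(\mathbf u)=S_j(W)+(1+i)\sigma^{(j)}+O(\mathrm{viol}(W,\mathbf u)).$$
2. *For every sufficiently small $x\in\mathbb C^3$, some $\mathbf u\in\mathcal U$ is realized by voltages with $V_1=V_2=V_{\rm ref}$ and $V_3=V_{\rm ref}+x$, and satisfies $T_j(\mathbf u)=S_j$ for $j=2,3$.*

*Proof.* The meters are uncoupled, so we work in one phase.

Since $iy_0=\bar y_0$, we have $S_{nm}=\bar y_0(v_n-v_m)+i\overline{S_{mn}}$ for $n\in\{j,k\}$. Adding the two identities gives
$$S_{jm}+S_{km}=\bar y_0(v_j+v_k-2v_m)+i\bar s_m.\tag{3}$$
Let $J$ be the current injected at the leaf $n'$. From $V_n=V_{n'}-\tau\bar y_0J/2$ we get
$$S_{nn'}=-s_{n'}+\tfrac{\tau}{2}\bar y_0|J|^2,\qquad v_n=v_{n'}-\tau\operatorname{Re}(y_0s_{n'})+\tfrac{\tau^2}2|J|^2 .$$
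Put $\sigma_n=|V_{n'}-J/\gamma|^2$ and $c_0=2/\gamma-\tau y_0$. Completing the square yields
$$S_{nn'}+\bar y_0v_n=-s_{n'}+\bar y_0\big[\sigma_n+\operatorname{Re}(c_0s_{n'})\big].\tag{4}$$
Substitute (3) and (4) into the power balances at $j$ and $k$:
$$s_j+s_k+s_{j'}+s_{k'}-i\bar s_m+\bar y_0\big[2v_m-\operatorname{Re}\big(c_0(s_{j'}+s_{k'})\big)\big]=S_j+\bar y_0(\sigma_j+\sigma_k).\tag{5}$$
Define $T_j(\mathbf u)$ as the left side of (5), with the injections and $v_m$ replaced by their values in the table. The identity carries over to $W$, where $\sigma_j,\sigma_k\ge0$. This proves the first statement.

For the second, rotate the phase so that its nominal voltage is 1, and set $V_{n'}=V_n/\kappa$. Then $J=\gamma V_{n'}$, so $\sigma_n=0$, $s_{n'}$ is real, and $\operatorname{Im}S_{nn'}=q_0v_n$. It remains to choose $V_m=e^{i\theta}$ and $V_k=1+a+ib$ so that
$$\begin{aligned}\operatorname{Im}S_j+q_0v_j+\operatorname{Im}S_{jm}&=q_0,\\ \operatorname{Im}(S_{mj}+S_{mk})&=0,\\ q_0v_k+\operatorname{Im}S_{km}&=q_0.\end{aligned}$$
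At $x=0$, these equations hold with $\theta=a=b=0$. Their linear parts in $(\theta,a,b)$ there are
$$\theta,\qquad-\theta-(a-b+\theta),\qquad2q_0a+(a-b+\theta).$$
These are linearly independent, so the implicit function theorem gives a solution for all small $x$.

At $x=0$, all phasors are within $|1/\kappa-1|<0.034$ of nominal, and all active injections have magnitude below 50. Hence the voltage limits and $\mathbf u\ge0$ hold for small $x$. Identity (5) gives $T_j(\mathbf u)=S_j$. ∎

**Proposition 2.** *For $(t,\xi)$ and $(\lambda,w)$ in a neighborhood of the origin, there are points $\mathbf u(t,\xi)\in\mathcal U$, affine functions $F_{\lambda,w}$ with uniformly bounded coefficients, and a constant $C$ such that*
$$F_{\lambda,w}(\mathbf u(t,\xi))=(\xi-w-\lambda t)^2,\tag{6}$$
$$F_{\lambda,w}\ge-C\sqrt\epsilon\quad\text{on }\mathcal U'_\epsilon,\qquad0\le\epsilon\le1.\tag{7}$$

*Proof.* Let $\mathbf u(t,\xi)$ be the point that Lemma 4 assigns to $x(t,\xi)$, and put $x_w=x(0,w)$. The map $x\mapsto V_{\rm ref}\circ\overline{\mathbf yx}$ is a real-linear bijection. So there is a unique $E=E(\lambda,w)\in\mathbb C^3$ with
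$$H_\lambda(x-x_w)=H_\lambda(x)-\langle E,V_{\rm ref}\circ\overline{\mathbf yx}\rangle+H_\lambda(x_w)\quad\text{for all }x.\tag{8}$$
It is continuous and vanishes at $w=0$. Writing $D=D(\lambda)$, define
$$F_{\lambda,w}(\mathbf u)=\langle D+E,T_2(\mathbf u)\rangle+\langle D,T_3(\mathbf u)\rangle+H_\lambda(x_w).$$
At $\mathbf u(t,\xi)$ we have $T_2=-V_{\rm ref}\circ\overline{\mathbf yx}$ and $T_2+T_3=\ell(x)$, where $x=x(t,\xi)$. Equation (8) and Lemma 3 give (6).

Now let $\mathrm{viol}(W,\mathbf u)\le\epsilon\le1$. The voltage limits bound the entries of $W$. In each phase,
$$|V_1-V_0|^2+|V_2-V_1|^2=2\operatorname{Re}(s_1/\bar y_0)+v_0+v_2-2v_1,$$
and the right side is $O(\epsilon)$ at $W$.

Let $\hat x=V_3-V_2$ for the vector $V$ in (1). By Cauchy–Schwarz,
$$S_{21}(W)=O(\sqrt\epsilon),\qquad S_{23}(W)=-V_{\rm ref}\circ\overline{\mathbf y\hat x}+O(\sqrt\epsilon).$$
Since $H_\lambda\ge0$, the decomposition (1) also gives $\langle D,S_{23}(W)+S_{32}(W)\rangle\ge H_\lambda(\hat x)$.

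Finally, substitute the first statement of Lemma 4 into $F_{\lambda,w}$. Each entry of $\sigma^{(j)}$ is multiplied by the sum of the real and imaginary parts of an entry of $D$ or $D+E$. These sums are positive near the origin by Lemma 3. Therefore
$$F_{\lambda,w}(\mathbf u)\ge H_\lambda(\hat x-x_w)-C\sqrt\epsilon\ge-C\sqrt\epsilon.\qquad∎$$

### D. Proof of the Lower Bound

**Theorem 1.** *Let $\mathbf y$ be any coupled line admittance, and consider the network of Section III-C. There is $c>0$, depending on $\mathbf y$, such that for all sufficiently small $\epsilon>0$:*

1. *every linear lift of an $\epsilon$-approximation in distance has size at least $c\epsilon^{-1/4}$;*
2. *every linear lift of an $\epsilon$-approximation in slack has size at least $c\epsilon^{-1/8}$.*

*For conic lifts, both bounds hold after division by $\log(1/\epsilon)$.*

*Proof.* Let $\mathcal P$ be such an approximation, with a lift of size $r$. Fix a small $\rho>0$. By (6),
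$$\rho^{-4}F_{\rho\lambda,\rho^2w}\big(\mathbf u(\rho t,\rho^2\xi)\big)=M\quad\text{on }\mathcal X\times\mathcal Y,$$
and all these points lie in $\mathcal U\subseteq\mathcal P$.

The functions $\rho^{-4}F_{\rho\lambda,\rho^2w}+\eta$ are nonnegative on $\mathcal P$ for a suitable $\eta$. In the slack case, (7) allows $\eta=C_1\sqrt\epsilon$. In the distance case, (7) on $\mathcal U'_0$ and the bounded coefficients allow $\eta=C_1\epsilon$.

Apply Lemma 1 on grids of spacing at most $\eta$ in $\mathcal X$ and $\mathcal Y$, and extend the factors as constants on the grid cells. Since $M$ is Lipschitz, this approximates $M$ uniformly within $O(\eta)$ by nonnegative products. Their number is at most $r+1$ for a linear lift and $O((r+1)\log((r+1)/\eta))$ for a conic lift. By Lemma 2, that number is $\Omega(\eta^{-1/4})$. ∎

**Corollary 1.** *In this network, no convex set between $\mathcal U$ and $\mathcal U'$ has a conic lift. Moreover, a line admittance $\mathbf y$ is diagonal if and only if every fixed network built from $\mathbf y$ and uncoupled lines has $\epsilon$-approximations in slack with linear lifts of size $O(\log(1/\epsilon))$.*

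*Proof.* A convex set between $\mathcal U$ and $\mathcal U'$ is an $\epsilon$-approximation for every $\epsilon$, so Theorem 1 excludes any finite lift. The equivalence follows from Theorem 1 and Proposition 1. ∎

## IV. Exactness of the Penalized SDP

Call $\beta$ *exact* for a tree with given admittances if every optimal solution of $\mathrm{PE}(\mathbf u)$ has rank one, for all limits and all $\mathbf u$. An exact weight guarantees $\tilde{\mathcal U}\subseteq\mathcal U$.

### A. Sufficient Conditions

**Proposition 3.** *Suppose $\mathbf g_{jk}\succeq\underline gI$ and $\|\mathbf y_{jk}\|\le\overline y$ on all lines.*

1. *Every $\beta<\underline g/(N^2+3\overline yN)$ is exact.*
2. *If all lines are uncoupled, every $\beta<\min\operatorname{Re}y/(\operatorname{Re}y+|\operatorname{Im}y|)$ is exact. The minimum runs over the diagonal entries $y$ of the line admittances.*

*Proof.* Let $\nu\ne0$ be one of the vectors $\nu_r$ in (1), and put $Z=\sum_{(j,k)}\|\nu_j-\nu_k\|^2>0$. Since $\nu$ vanishes at the root, $\|\nu_j\|^2\le NZ$ at every bus.

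Deleting $\nu\nu^{\sf H}$ from $W$ lowers the loss by at least $\underline gZ$. It raises the violation by at most
$$\sum_j\|\nu_j\|^2+\sqrt2\,\overline y\sum_{(j,k)}(\|\nu_j\|+\|\nu_k\|)\|\nu_j-\nu_k\|\le(N^2+3\overline yN)Z.$$
So under the first condition, no optimal $W$ contains such a term.

The second statement is the argument of [1], [10], applied to the reduced matrix $X$. The reduced problem is strictly feasible, so it has an optimal dual matrix $B\succeq0$ with $BX=0$ for every optimal $X$.

The off-diagonal entries of $B$ lie on a tree. Up to a unit factor, the entry for one phase of line $(j,k)$ is $(\overline{D_jy}+D_ky)/2$. Here $D_0=1$, and the real and imaginary parts of each $D_j-1$ lie in $[-\beta,\beta]$. The condition on $\beta$ gives $\operatorname{Re}(D_jy)>0$, so these entries are nonzero.

A diagonal unitary scaling makes them all negative. By the Perron–Frobenius theorem, the least eigenvalue of $B$ is simple. Hence $X$ has rank one. ∎

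### B. A Matching Example

A *transposed* line has equal diagonal entries $y_s$ and equal off-diagonal entries $y_m$. Its conductance matrix has eigenvalue $g_+=\operatorname{Re}(y_s-y_m)$ on $V_{\rm ref}$ and $\overline{V_{\rm ref}}$. It has eigenvalue $g_0=\operatorname{Re}(y_s+2y_m)$ on $\mathbf 1=(1,1,1)$. Negative mutual conductance means $g_0<g_+$.

**Theorem 2.** *Let $\mathbf y$ be transposed with $0<g_0<g_+$. Consider the path $0,1,\dots,N$ whose first two lines have admittance $g_+I$ and whose other lines have admittance $\mathbf y$. There is a constant $C$, depending only on $\mathbf y$, with the following property. For all large $N$, there are limits and a point $\mathbf u^*$ such that*
$$\mathbf u^*\in\tilde{\mathcal U}\setminus\mathcal U\qquad\text{for every }\beta\ge C/N^2 .$$
*The limits fix all controllable injections, and fix all voltage magnitudes at values in $[1,1.05]$.*

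*Proof.* *Step 1: a voltage profile.* For an integer $n$ and $\theta\in[0,1]$, let $\Phi_\theta(t)=1+0.04\,\theta\sin^2(\pi nt)$. Put $f_j=\Phi_\theta(j/N)$ for $0\le j\le N$, put $f_{N+1}=f_N$, and define
$$\mu_j=g_+\frac{f_{j+1}-2f_j+f_{j-1}}{f_j},\qquad1\le j\le N.$$
Since $|\Phi_\theta''|<0.8n^2$ and $\Phi_\theta'(1)=0$, we have $|\mu_j|<g_+n^2/N^2$.

Write $V_j=a_jV_{\rm ref}+b_j\overline{V_{\rm ref}}+h_j\mathbf 1$. Then
$$\Lambda(V):=L(V)+\sum_{j\ge1}\mu_j\|V_j\|^2=3\big[A(a)+A(b)+A_0(h)\big],$$
where
$$A(a)=\sum_{j=1}^N\big(g_+|a_j-a_{j-1}|^2+\mu_j|a_j|^2\big),\qquad A_0(h)=A(h)-(g_+-g_0)\sum_{j=3}^N|h_j-h_{j-1}|^2 .$$
Expanding the squares verifies the classical Jacobi substitution
$$A(a)=g_+\sum_{j=1}^Nf_jf_{j-1}\Big|\frac{a_j}{f_j}-\frac{a_{j-1}}{f_{j-1}}\Big|^2-g_+(f_1-1)|a_0|^2.\tag{9}$$
So $A$ is positive definite on $\{a_0=0\}$, and $f$ is its unique minimizer on $\{a_0=1\}$.

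*Step 2: a zero-sequence null vector.* Consider $A_0$ on $\{h_0=0\}$. For $\theta=0$ it is positive definite.

For $\theta=1$, test it on $h_j=jf_j/N$. Equation (9) gives $NA(h)\le1.1g_+$, while
$$N\sum_{j=3}^N|h_j-h_{j-1}|^2\longrightarrow\int_0^1\big((t\Phi_1(t))'\big)^2dt\qquad(N\to\infty).$$
This integral tends to infinity with $n$. Fix $n$ so that it exceeds $1.1g_+/(g_+-g_0)$. Then $A_0(h)<0$ for all large $N$.

By continuity, some $\theta\in(0,1)$ makes $A_0$ positive semidefinite and singular. Fix this $\theta$, and from now on let $h\ne0$ be a real null vector. The matrix of $A_0$ is tridiagonal with nonzero off-diagonal entries, so $h_1\ne0$. Scale $h$ so that $f_j^2+h_j^2\le1.05^2$ for all $j$.

*Step 3: the certificate.* Let $V_j^*=f_jV_{\rm ref}$, $\nu_j=h_j\mathbf 1$ and $W^*=V^*V^{*\sf H}+\nu\nu^{\sf H}$. By (1) and Steps 1 and 2, $W^*$ minimizes $\Lambda$ over $\mathcal W$.

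Choose any $\mathbf u^*\ge0$, and fix each limited quantity at its value for $(W^*,\mathbf u^*)$. For every $W\in\mathcal W$,
$$L(W)-L(W^*)\ge-\sum_{j,\phi}\mu_j\big(v_j^\phi(W)-v_j^\phi(W^*)\big)\ge-\max_j|\mu_j|\;\mathrm{viol}(W,\mathbf u^*).$$
Set $C=g_+n^2$. For $\beta\ge C/N^2$, the matrix $W^*$ is optimal for $\mathrm{PE}(\mathbf u^*)$, and every optimal solution has zero violation. Thus $\mathbf u^*\in\tilde{\mathcal U}$.

*Step 4: infeasibility.* Suppose that a voltage vector $V$ meets these limits at $\mathbf u^*$. We first show that it has the same loss as $W^*$.

Fix a phase, and put $P=V_1\overline{V_0}$ and $Q=V_1\overline{V_2}$. The corresponding entries of $W^*$ are $P^*=f_1$ and $Q^*=f_1f_2+h_1h_2$. The injection $s_1=g_+(2v_1-P-Q)$ is fixed, so
$$P+Q=P^*+Q^*>0.$$
In particular, $\operatorname{Im}P=-\operatorname{Im}Q$. Together with $|P|^2=v_1$ and $|Q|^2=v_1v_2$, this gives
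$$(\operatorname{Re}P)^2-(\operatorname{Re}Q)^2=v_1-v_1v_2.\tag{10}$$

The pair $(P^*,Q^*)$ also satisfies (10). Indeed, $v_1-P^{*2}=h_1^2$ and $v_1v_2-Q^{*2}=(f_1h_2-f_2h_1)^2$. The equations $\mu_1f_1=g_+(f_2-2f_1+1)$ and $\mu_1h_1=g_+(h_2-2h_1)$ give $f_1h_2-f_2h_1=h_1$.

The sum and the difference of squares now force $\operatorname{Re}P=P^*$. So the root injects the same active power $g_+(1-\operatorname{Re}P)$ in this phase as it does at $W^*$. All other injections are fixed, and therefore $L(V)=L(W^*)$.

The voltage magnitudes agree as well, so $V$ minimizes $\Lambda$. By (9), $a=f$ and $b=0$. Hence $V_1=f_1V_{\rm ref}+\zeta\mathbf 1$ for some $\zeta\in\mathbb C$. Its three entries have equal magnitudes, which forces $\zeta=0$. Then $v_1=f_1^2$, whereas the limits require $v_1=f_1^2+h_1^2$. This contradicts $h_1\ne0$. ∎

*Remark.* The $\mathcal G$-invertibility condition of [1, Proposition 3] is checked line by line. For weakly coupled $\mathbf y$, it holds on this path for all $\beta$ below a constant independent of $N$. Theorem 2 therefore shows that this condition alone does not imply exactness.

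The proof of [1, Theorem 2] starts from an optimal dual solution with a $3\times3$ multiplier for the root constraint. Because the root block has rank one, no feasible $W$ is positive definite, and such a dual solution need not exist. The conclusion that sufficiently small weights are exact remains true by Proposition 3.

Small weights come at a price, even under ordinary limits.

**Corollary 2.** *On the path of Theorem 2, with $N$ large, place renewables only at bus $N$. Fix all controllable injections at zero, and allow voltage magnitudes in $[0.95,1.05]$. There are $c,C'>0$, depending only on $\mathbf y$, such that for every exact $\beta$,*
$$\{\mathbf u\ge0:\|\mathbf u\|\le c/N\}\subseteq\mathcal U,\qquad\tilde{\mathcal U}\subseteq\{\mathbf u:\|\mathbf u\|\le C'/N^3\}.$$

*Proof.* In a feasible state every line carries the same current $J$, with $J^\phi=u^\phi/\overline{V_N^\phi}$. Thus $V_j=V_{\rm ref}+Z_jJ$, where $Z_j$ is the sum of the first $j$ line impedances and has norm $O(N)$.

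For $\|\mathbf u\|\le c/N$, the resulting map for $V_N$ sends the polydisc of radius $0.05$ about $V_{\rm ref}$ into itself, and places every $V_j$ in that polydisc. Brouwer's theorem gives the first inclusion.

If $\beta$ is exact and $\mathbf u\in\tilde{\mathcal U}$, the optimal value of $\mathrm{PE}(\mathbf u)$ is the loss of a feasible state, which is $\Omega(N\|\mathbf u\|^2)$. The profile $V_j\equiv V_{\rm ref}$ has objective value $\beta\|\mathbf u\|_1$. Hence $\|\mathbf u\|=O(\beta/N)$, and $\beta<C/N^2$ by Theorem 2. ∎

## V. Conclusion

One coupled line can raise the size of a lifted outer approximation from logarithmic to polynomial in $1/\epsilon$, and can rule out any exact second-order cone description of the relaxed region. Arbitrarily weak coupling can also lower the largest exact slack weight from a constant to order $N^{-2}$. On such a path, a weight that is exact for all limits may certify only an $O(N^{-2})$ fraction of the feasible range in each direction.

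These are worst-case results, obtained with some voltage magnitudes fixed. They do not exclude better behavior on a particular feeder, or with a weight tuned to its limits. The optimal size exponent for approximation in slack remains open between $1/8$ and $5$.
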